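\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\gap}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{The exact cost of a velocity bound in stochastic games\\ with singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely controls of bounded velocity $\theta$ can approach an equilibrium in a class of games with singular controls of finite variation. Each player controls a one-dimensional Brownian motion with a bounded initial state, at positive proportional costs. The players interact only through a smooth Lipschitz running cost that is strictly convex, coercive and monotone. It is shown that (i) in the mean field game, every strategy of velocity $\theta$ leaves a gain of at least $(K-o(1))\theta^{-2}$ to a deviation of finite variation, where $K$ is an explicit functional of the finite variation equilibrium and is positive unless control is never worth its price, and (ii) the bounded velocity equilibrium attains this bound when the players start strictly inside the no-action region. The two bounds carry over to decentralized profiles of the $N$-player game, with errors $O(1/N)$ and $O(1/\sqrt N)$ that are uniform in $\theta$. For these games and initial states, this gives both the order and the constant of the error $\epsilon_\theta$ in the approximation theorem of Cao, Guo and Lee.
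\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL} and \cite{HMC}, supply approximate Nash equilibria (NEs) for stochastic games with many players. When the controls are singular, a second approximation is convenient: one bounds their velocity by a large constant $\theta$, so that reflection is replaced by a bang-bang drift. Cao, Guo and Lee \cite{CGL} combine the two. Their main theorem states that the solution of the MFG with velocity $\theta$ is an $(\epsilon_N+\epsilon_\theta)$-NE of the $N$-player game with controls of finite variation, where $\epsilon_N=O(1/\sqrt N)$ and $\epsilon_\theta\to0$. They give no rate for $\epsilon_\theta$.

How small can $\epsilon_\theta$ be? Could another strategy with the same velocity do better? This paper answers both questions for games in which the players interact through their costs.

{\bf Bounded velocity versus finite variation.}
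A velocity bound causes two kinds of loss. A jump has to be spread over a time of order $1/\theta$, and a loss of that order is elementary. A reflecting barrier has to be replaced by a layer in which the drift is switched on and off. This second loss occurs in every nontrivial game considered here, and it is harder to measure. The barriers are free boundaries that move with the population, and the population moves at a speed for which the only evident bound is $\theta$ itself. An expansion around a smooth boundary is therefore not available at the outset.

{\bf Our work.}
We take the model of \cite{CGL} with no drift, positive control prices and a bounded initial state. The running cost $f$ is smooth, Lipschitz, strictly convex, coercive and monotone. Let $\xi^*$ be the equilibrium of the MFG with controls of finite variation, with state $X^*$ and flow of laws $\mu^*$, and put
\begin{equation}\label{K}
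K=\frac{\sigma^2}{4}\,\E\int_{(0,T]}\big|\partial_xf(X^*_t,\mu^*_t)\big|\,\big(d\xi^{*+}_t+d\xi^{*-}_t\big).
\end{equation}
We prove that no strategy of velocity $\theta$ has a Nash gap below $(K-o(1))/\theta^2$. If the players start strictly inside the no-action region, we prove that
\[
\epsilon_\theta=\frac{K+o(1)}{\theta^2}.
\]
The scheme of \cite{CGL} is then accurate to second order, and no other strategy of velocity $\theta$ improves even its constant. The result includes the single-agent problem, where $\epsilon_\theta$ is the difference between the two value functions.

The proof has three parts. First, we write $\epsilon_\theta$ as the integral of the shadow price of the velocity bound, and It\^o's formula expresses this price through the second derivative of the value function. Second, we trap the second derivative between two explicit functions of the first derivative. This comparison uses neither a time derivative of the cost nor any regularity of the free boundary. Third, we use monotonicity to show that, after time zero, $\xi^*$ does not jump and $\partial_xf$ does not vanish on the free boundaries. This is what the comparison needs in order to be sharp.

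{\bf Other related work.}
Convergence of bounded velocity approximations was proved for control problems in \cite{MT}, and related limit theorems for MFGs and for $N$-player games are in \cite{FH} and \cite{DF}. These results are qualitative. Some time-homogeneous single-agent problems can be solved in closed form with and without the bound \cite{BSW,JS}, so that their error can be computed directly; \cite{AHS} tabulates it in one such case. The closest quantitative work is that of Nutz and Voss \cite{NV}. They penalize the velocity quadratically with weight $\varepsilon$, and obtain the sharp order $\sqrt\varepsilon$ in single-agent tracking and execution problems. Free boundaries of finite-horizon MFGs with singular controls are studied in \cite{CDGL,ACF} for interactions through the mean. We know of no earlier second-order asymptotics, or lower bound over all strategies, for a general class of such games.

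Several tools below are classical. The verification inequality is the maximum principle for singular controls, as in \cite{CH}. Monotonicity is used as in \cite{LL}, and its use for a lower bound is Minty's device \cite{Mi}. Treating a derivative as a function of the solution is the idea of Crocco's transformation \cite{OS} and of gradient bounds such as \cite{Mo}. The quadratic barrier in Proposition~\ref{nojump} is the one used for obstacle problems \cite{Ca}.

\section{Problem formulations and main results}

Fix $T,\sigma,\gamma_1,\gamma_2>0$ and write $D=\sigma^2/2$. Let $W$ be a standard Brownian motion, and let $\xin$ be a bounded random variable independent of $W$. We use the augmented filtration that they generate. The Wasserstein distance of order one on $\mathcal P_1(\R)$ is denoted by $d_1$. Given $f_0:\R^2\to\R$, set $f(x,\mu)=\int f_0(x,y)\,\mu(dy)$.

Let $\U$ be the set of pairs $\xi=(\xi^+,\xi^-)$ of adapted, nondecreasing, c\`adl\`ag processes with $\xi^\pm_{0-}=0$ and $\E|\xi|_T<\infty$, where $|\xi|_t=\xi^+_t+\xi^-_t$. Let $\U_\theta$ be the subset on which $\xi^\pm_t=\int_0^t\dot\xi^\pm_s\,ds$ with $0\le\dot\xi^\pm\le\theta$. The controlled state is
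\[
X^\xi_t=\xin+\sigma W_t+\xi^+_t-\xi^-_t,
\]
and $\mu^\xi_t$ is its law. These are the dynamics of \cite{CGL} with drift kernel $b_0=0$.

\subsection{The $N$-player game and the MFGs}

{\bf $N$-player game with controls of finite variation.}
Player $i$ has an independent copy $(\xin^i,W^i)$ of $(\xin,W)$. She chooses a control $\xi^i$ of finite variation, with state $X^i$, to minimize
\begin{equation}\tag{N-FV}
J^{i,N}=\E\Big[\int_0^T\frac1N\sum_{j=1}^Nf_0(X^i_t,X^j_t)\,dt+\gamma_1\xi^{i+}_T+\gamma_2\xi^{i-}_T\Big].
\end{equation}

\begin{definition}
A profile $(\xi^1,\dots,\xi^N)$ is \emph{decentralized of velocity $\theta$} if each $\xi^i$ belongs to the copy of $\U_\theta$ built on $(\xin^i,W^i)$. Its \emph{Nash gap} $\gap_N$ is the supremum of the savings that one player can make by switching to a control of finite variation adapted to the information of all players.
\end{definition}

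The profile is thus an $\epsilon$-NE of (N-FV) exactly when $\epsilon\ge\gap_N$. Feedbacks of a player's own state, such as those of \cite{CGL}, give decentralized profiles.

{\bf MFGs with bounded velocity and with finite variation.}
For a flow $\mu=\{\mu_t\}$, let
\[
J(\xi|\mu)=\E\Big[\int_0^Tf(X^\xi_t,\mu_t)\,dt+\gamma_1\xi^+_T+\gamma_2\xi^-_T\Big],\qquad
v_\theta(\mu)=\inf_{\U_\theta}J(\cdot|\mu),\qquad v(\mu)=\inf_{\U}J(\cdot|\mu).
\]
We write $v_\theta(t,x|\mu)$ and $v(t,x|\mu)$ for the values when the state starts from $x$ at time $t$.

\begin{definition}
A control $\xi\in\U_\theta$ \emph{solves} (MFG-BD) if $J(\xi|\mu^\xi)=v_\theta(\mu^\xi)$. The \emph{Nash gap} of $\xi\in\U$ is
\[
\gap(\xi)=J(\xi|\mu^\xi)-v(\mu^\xi),
\]
and $\xi$ \emph{solves} (MFG-FV) if $\gap(\xi)=0$.
\end{definition}

\subsection{Main results}

The following assumptions hold throughout Sections 2 and 3.
\begin{itemize}
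\item[(H1).] $f_0\in C^3(\R^2)$, and its partial derivatives of orders one to three are bounded by a constant $L$.
\item[(H2).] (Strict convexity and coercivity) $\partial_{xx}f_0>0$, and $f_0(x,0)\to\infty$ as $|x|\to\infty$.
\item[(H3).] (Monotonicity) $\int\big(f(x,\mu)-f(x,\mu')\big)(\mu-\mu')(dx)\ge0$ for all $\mu,\mu'\in\mathcal P_1(\R)$.
\end{itemize}
Since $|f_0(x,y)-f_0(x,0)|\le L|y|$, the slopes $\ell_\pm=\lim_{x\to\pm\infty}\partial_xf_0(x,y)$ do not depend on $y$. They satisfy $\ell_-<0<\ell_+$.

By Proposition~\ref{equil}, (MFG-BD) has a unique solution $\xi^\theta$, with flow $\mu^\theta$, and (MFG-FV) has a unique solution $\xi^*$, with state $X^*$ and flow $\mu^*$. The velocity error in the argument of \cite{CGL} is
\[
\epsilon_\theta=\gap(\xi^\theta)=v_\theta(\mu^\theta)-v(\mu^\theta).
\]
For the upper bounds only, we ask that the players start strictly inside the no-action region:
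\begin{equation}\tag{I}
-\gamma_1<\partial_xv(0,x|\mu^*)<\gamma_2\quad\text{for every $x$ in the support of the law of $\xin$.}
\end{equation}

\begin{mainthm}
Assume \emph{(H1)--(H3)}, and let $K$ be given by \eqref{K}.
\begin{itemize}
\item[a).] One has
\[
\liminf_{\theta\to\infty}\ \theta^2\inf_{\xi\in\U_\theta}\gap(\xi)\ge K.
\]
Moreover, $K>0$ if $T\ell_+>\gamma_2$ or $T|\ell_-|>\gamma_1$. Otherwise the zero control is optimal against every flow, and $K=\epsilon_\theta=0$.
\item[b).] If \emph{(I)} holds, then $\lim_{\theta\to\infty}\theta^2\epsilon_\theta=K$.
\item[c).] There are constants $C$ and $N_0$ such that, for $N\ge N_0$ and $\theta\ge1$, every decentralized profile of velocity $\theta$ satisfies
\[
\gap_N\ge\frac{K-o(1)}{\theta^2}-\frac CN .
\]
If \emph{(I)} holds, the profile in which every player uses her copy of $\xi^\theta$ satisfies
\[
\gap_N\le\frac{K+o(1)}{\theta^2}+\frac C{\sqrt N}.
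\]
The terms $o(1)$ vanish as $\theta\to\infty$, and depend neither on $N$ nor on the profile.
\end{itemize}
\end{mainthm}

For an example, take $f_0(x,y)=\sqrt{1+x^2}+\kappa\tanh x\tanh y$ with a small $\kappa>0$, together with $\xin=0$ and $\gamma_1=\gamma_2<T$. Then (H1)--(H3) hold and $K>0$. Uniqueness and symmetry give $\partial_xv(0,0|\mu^*)=0$, so (I) holds too.

\section{Derivation of the Main Theorem}

We first study the control problems against a fixed flow, then the equilibria, and finally the layer at the free boundary. The reflection $(x,y)\mapsto(-x,-y)$ preserves the assumptions and exchanges the two directions of control. We therefore state one-sided results for downward control, and use their mirror images without further proof.

Three standard facts about the operator $\partial_t+D\partial_{xx}+\varphi\,\partial_x$, with $\varphi$ bounded and measurable, are used. Bounded solutions with a bounded source and zero terminal value obey local $W^{1,2}_q$ estimates for all $q\in(1,\infty)$ \cite{LSU}. The equation $dX=\varphi(t,X)\,dt+\sigma\,dW$ has a unique strong solution \cite{Z}. It\^o's formula along $X$ holds for functions in $W^{1,2}_{q,\mathrm{loc}}$ with $q$ large \cite{Kr}.

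\subsection{Control problems}

Let $\M_R$ be the set of measurable flows with $\int|y|\,\mu_t(dy)\le R$ for all $t$. For $\mu\in\M_R$, put
\[
g(t,x)=\partial_xf(x,\mu_t).
\]
Then $|g|,|g_x|,|g_{xx}|\le L$. By (H2), Markov's inequality and Dini's theorem, $g_x$ is bounded away from zero on bounded sets, and $g(t,x)\to\ell_\pm$ as $x\to\pm\infty$. Both properties are uniform in $t$ and in $\mu\in\M_R$. Constants $C$ below never depend on the velocity bound.

{\bf Control problem with bounded velocity.}
We denote the velocity bound by $\lambda$, because it will range over $[\theta,\infty)$. Let $h(y)=(y-\gamma_2)^++(-\gamma_1-y)^+$, with $h'=0$ at the two kinks.

\begin{proposition}\label{bd}
Let $\mu\in\M_R$ and $\lambda>0$. The derivatives $w=\partial_xv_\lambda(\cdot,\cdot|\mu)$ and $z=w_x$ exist and are continuous. Put
\[
H=Dz-\lambda h(w),\qquad\varphi=-\lambda h'(w),\qquad\LL=\partial_t+D\partial_{xx}+\varphi\,\partial_x .
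\]
\begin{itemize}
\item[(i)] $\ell_-(T-t)\le w\le\ell_+(T-t)$ and $0\le z\le LT$. The sets $\{w=\gamma_2\}$ and $\{w=-\gamma_1\}$ are Lebesgue null. The functions $w$ and $H$ lie in $W^{1,2}_{q,\mathrm{loc}}([0,T]\times\R)$ for all finite $q$, and
\begin{equation}\label{pde}
\LL w=-g,\qquad\LL H=-Dg_x-\varphi g\qquad\text{a.e.}
\end{equation}
\item[(ii)] The feedback $\varphi$ defines the unique optimal control $\xi\in\U_\lambda$. Let $X$ be its state, $Y_t=w(t,X_t)$, and $\Gamma(\lambda|\mu)=\E\int_0^Th(Y_t)\,dt$. Then $dY=-g\,dt+\sigma z\,dW$, and for all $\eta\in\U$,
\begin{equation}\label{verif}
J(\eta|\mu)-J(\xi|\mu)\ge\lambda\Gamma(\lambda|\mu)+\E\int_{[0,T]}\big[(\gamma_1+Y_t)\,d\eta^+_t+(\gamma_2-Y_t)\,d\eta^-_t\big].
\end{equation}
\item[(iii)] The values $v_\lambda$ decrease to $v$ as $\lambda\to\infty$, and
\begin{equation}\label{envelope}
v_\theta(\mu)-v(\mu)=\int_\theta^\infty\Gamma(\lambda|\mu)\,d\lambda .
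\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We construct $w$ and then identify it. First replace $g$ and $h$ by mollifications. The viscous conservation law
\[
w_t+Dw_{xx}-\lambda\,(h(w))_x+g=0,\qquad w(T,\cdot)=0,
\]
then has a smooth solution with bounded derivatives \cite{LSU}. It satisfies $\LL w=-g$ and $\LL z=\lambda h''(w)z^2-g_x$, so the maximum principle gives the bounds in (i). The identities $H_x=-w_t-g$ and $H_t=Dw_{tx}+\varphi w_t$ give the equation for $H$. The $W^{1,2}_q$ estimates for $w$ and $H$ are uniform in the mollification, so we may pass to a subsequential limit. The limit satisfies \eqref{pde} with a bounded drift, which equals $\varphi$ off the two level sets. On these sets $w_t=w_x=w_{xx}=0$ a.e., hence $g=0$ a.e. Since $g$ is strictly increasing in $x$, the sets are null.

It\^o's formula gives the equation for $Y$, so $Y_t=\E[\int_t^Tg(s,X_s)\,ds\,|\,\mathcal F_t]$. Convexity of $f$ and Fubini's theorem yield
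\[
J(\eta|\mu)-J(\xi|\mu)\ge\E\int_{[0,T]}\big[(\gamma_1+Y)\,d(\eta^+-\xi^+)+(\gamma_2-Y)\,d(\eta^--\xi^-)\big],
\]
which is \eqref{verif}. For $\eta\in\U_{\lambda'}$ it gives
\begin{equation}\label{subgrad}
J(\eta|\mu)\ge J(\xi|\mu)-(\lambda'-\lambda)\Gamma(\lambda|\mu).
\end{equation}
Thus $\xi$ is optimal in $\U_\lambda$. It is unique because $f$ is strictly convex and $\gamma_1+\gamma_2>0$. The same computation with two starting points shows that $w(t,x)$ is a subgradient of $v_\lambda(t,\cdot|\mu)$ at $x$. As $w$ is continuous, $w=\partial_xv_\lambda$.

By \eqref{subgrad}, $\lambda\mapsto v_\lambda(\mu)$ is convex with subgradient $-\Gamma(\lambda|\mu)$. For $\eta\in\U$, the processes $\inf_{0\le s\le t}\{\eta^\pm_{s-}+\lambda(t-s)\}$ form a control in $\U_\lambda$ and increase to $\eta^\pm_{t-}$. Hence $v_\lambda\downarrow v$, and \eqref{envelope} follows.
\end{proof}

This proof works in any larger filtration in which $W$ is a Brownian motion. Such an enlargement therefore does not change $v_\lambda$ or $v$.

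Let $B_s=x+\sigma(W_s-W_t)$, and let $\tau\in[t,T]$ be a stopping time. Since $w_t+Dw_{xx}+g=-\varphi z$ and $z\ge0$,
\begin{align}
w(t,x)&\le\E\Big[w(\tau,B_\tau)+\int_t^\tau g(s,B_s)\,ds\Big]&&\text{if $w(s,B_s)>-\gamma_1$ on $[t,\tau)$,}\label{sub}\\
w(t,x)&\ge\E\Big[w(\tau,B_\tau)+\int_t^\tau g(s,B_s)\,ds\Big]&&\text{if $w(s,B_s)<\gamma_2$ on $[t,\tau)$.}\label{super}
\end{align}

\begin{lemma}\label{bounds}
Uniformly in $\mu\in\M_R$, $\lambda>0$ and $t\in[0,T]$,
\begin{gather}
w(t,x)\ge\min\{\gamma_2,\ell_+(T-t)\}-o(1)\quad\text{as }x\to\infty,\label{far}\\
\sup_s|X_s|\le C+2\sigma\sup_s|W_s|,\qquad\E|\xi|_T^2\le C,\label{moments}\\
\lambda h(w(t,x))\le C(1+|x|),\qquad\E\int_0^Th(Y_s)^k\,ds\le C\lambda^{-k-1}\quad(k=1,2,3).\label{crude}
\end{gather}
In particular, $v_\theta(\mu)-v(\mu)\le C/\theta$.
\end{lemma}

\begin{proof}
In \eqref{super}, stop when $w(s,B_s)\ge\gamma_2$ or $s=T$. This gives \eqref{far} with the error $\E\int_t^T(\ell_+-g(s,B_s))\,ds$. By \eqref{far} and its mirror image, $x\varphi(t,x)\le0$ outside a fixed interval. The optimal state started from $(t,x)$ is therefore bounded by $|x|+C+2\sigma\sup_s|W_s-W_t|$. Comparison with the zero control then gives $\E|\xi|_T\le C(1+|x|)$ for that starting point. By the Markov property, the control started from $\xin$ satisfies
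\[
\E|\xi|_T^2=2\,\E\int_0^T\E\big[|\xi|_T-|\xi|_t\,\big|\,\mathcal F_t\big]\,d|\xi|_t\le C\,\E\big[(1+\sup|X|)\,|\xi|_T\big].
\]
The Cauchy--Schwarz inequality completes \eqref{moments}.

Start again from $(t,x)$, and let $\rho$ be the first time at which $h(Y)=0$. The control runs at speed $\lambda$ until $\rho$, so $h(w(t,x))\le L\,\E[\rho-t]\le L\,\E|\xi|_T/\lambda$. This is the first bound in \eqref{crude}. The second follows from it and from \eqref{moments}, because $h(Y)^k\,dt=\lambda^{-1}h(Y)^k\,d|\xi|$. The last claim follows from \eqref{envelope}.
\end{proof}

The next lemma is the main estimate. It compares $z$ with functions of $u=w-\gamma_2$. For $a>0$, $c\in\R$, $k\ge0$ and $\lambda>|c|+Dk$, let $\zeta=\zeta_{a,c,k}$ be the continuous function with
\begin{equation}\label{profile}
\zeta(u)=\frac a{\lambda+c-Dk}+ku\quad(u\ge0),\qquad D\zeta'=c-\frac a\zeta\quad(u<0).
\end{equation}
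For $k=0$, this is the relation between $z$ and $u$ in a travelling wave with speed $c$ and constant source $g=a$.

We have $D\zeta'(0-)=Dk-\lambda<0$. Hence on $(-\infty,0)$ the function $\zeta$ is positive and decreasing, and $D\zeta^2\zeta''=a\zeta'$. On the same half-line, $\zeta<a/c$ if $c>0$, and $D|\zeta'|\ge|c|$ if $c<0$.

The jump of $D\zeta'$ at zero is exactly $\lambda$, so $D\zeta(u)-\lambda u^+$ has a locally Lipschitz derivative. It follows that, on the set $\{w>-\gamma_1\}$, the function
\[
Q=z-\zeta(u)=D^{-1}\big(H-[D\zeta(u)-\lambda u^+]\big)
\]
lies in $W^{1,2}_{q,\mathrm{loc}}$. On that set \eqref{pde} gives $\LL Q=-g_x+g\zeta'-Dz^2\zeta''$, that is,
\begin{equation}\label{LQ}
\LL Q=\begin{cases}-g_x+kg,&u>0,\\[2pt] -g_x+|\zeta'|\,\big(az^2/\zeta^2-g\big),&u<0.\end{cases}
\end{equation}

\begin{lemma}\label{barrier}
Let $0\le t_1<t_2\le T$ and $r>0$.
\begin{itemize}
\item[(i)] Suppose that $g\ge a>0$ and $w>-\gamma_1$ on $[t_1,t_2]\times[x_1,x_2]$, and that $u<0$ on $[t_1,t_2]\times[x_1,x_1+r]$. Then there is $c>0$ such that, for large $\lambda$,
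\[
z\ge\zeta_{a,c,0}(u)\quad\text{on }[t_1,t_2-r]\times[x_1+r,x_2-r].
\]
\item[(ii)] Let $a>g_2>0$ and $g_1>0$. Suppose that, for $t\in[t_1,t_2]$, one has $g\ge g_1$ where $u>0$ and $g\le g_2$ where $u<0$. Then there are $c<0$ and $k>0$ such that, for large $\lambda$,
\[
z\le\zeta_{a,c,k}(u)\quad\text{on }[t_1,t_2-r]\times\R.
\]
\end{itemize}
The constants $c$ and $k$ depend neither on $\lambda$ nor on $\mu\in\M_R$, and ``large'' means $\lambda>|c|+Dk$.
\end{lemma}

\begin{proof}
(i) Let
\[
\psi=\varepsilon\big[((t-t_2+r)^+)^2+((x_1+r-x)^+)^2+((x-x_2+r)^+)^2\big].
\]
On the rectangle $\varphi\le0$, and $\varphi=0$ where $\psi_x<0$. Thus $\LL\psi\le\varepsilon(2r+4D)\le g_x$ for a small $\varepsilon$ that is independent of $\lambda$ and $\mu$. Take $c=a/(\varepsilon r^2)$. Then $\zeta<\varepsilon r^2$, so $Q+\psi\ge0$ when $t=t_2$ or $x\in\{x_1,x_2\}$. On $\{Q+\psi<0\}$ we have $0\le z<\zeta$, and \eqref{LQ} gives $\LL(Q+\psi)\le0$. If this set were nonempty, It\^o's formula along $X$, started in the set and stopped on leaving it, would give a contradiction. Finally, $\psi=0$ on the smaller rectangle.

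(ii) Let $\psi=LT(t-t_2+r)^+/r$ and $M=L+LT/r$. Take $k=M/g_1$ and
\[
c=-D\max\{M/(a-g_2),\,LT/\gamma_2\}.
\]
Where $w\le0$ we have $\zeta(u)\ge LT\ge z$. Hence the set $\{Q>\psi\}$ lies in $\{w>0\}$, and it does not meet $\{t=t_2\}$. On this set $Q-\psi$ is bounded and $z>\zeta$, so \eqref{LQ} gives $\LL(Q-\psi)\ge-L+M-LT/r=0$. It\^o's formula again shows that the set is empty.
\end{proof}

{\bf Control problem with finite variation.}
Consider a sequence with
\begin{equation}\label{seq}
\lambda_n\to\infty,\qquad\mu^n,\mu\in\M_R,\qquad\int_0^Td_1(\mu^n_t,\mu_t)\,dt\to0 .
\end{equation}
The objects attached to $(\lambda_n,\mu^n)$ carry the index $n$, and $g$ refers to $\mu$. For every control $\eta$,
\begin{equation}\label{lip}
|J(\eta|\mu^n)-J(\eta|\mu)|\le L\int_0^Td_1(\mu^n_t,\mu_t)\,dt,
\end{equation}
and the same bound holds from any starting point. So $v_{\lambda_n}(t,x|\mu^n)\to v(t,x|\mu)$.

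By \eqref{crude}, $|H_n|\le C(1+|x|)$. Integrating $\partial_tw_n=-\partial_xH_n-g_n$ over $[t,t+s]\times[x,x+\sqrt s]$, and using $0\le z_n\le LT$, we get
\[
|w_n(t+s,x)-w_n(t,x)|\le C(1+|x|)\sqrt s .
\]
Hence $w_n$ converges locally uniformly to $\bar w=\partial_xv(\cdot,\cdot|\mu)$. This function is continuous, is nondecreasing in $x$, and takes values in $[-\gamma_1,\gamma_2]$. It inherits \eqref{far}. By exhausting the open sets $\{\bar w>-\gamma_1\}$ and $\{\bar w<\gamma_2\}$ with compact sets, we see that it inherits \eqref{sub} and \eqref{super} as well. Put
\[
p=\gamma_2-\bar w,\qquad\beta(t)=\inf\{x:p(t,x)=0\}\in(-\infty,\infty].
\]
The upper free boundary $\beta$ is lower semicontinuous.

\begin{proposition}\label{local}
In \eqref{seq}, suppose that $\mu$ is continuous and that $\sup_td_1(\mu^n_t,\mu_t)\to0$. Let $t_0\in[0,T)$ be such that $\beta_0=\beta(t_0)<\infty$ and $g_0=g(t_0,\beta_0)>0$. For each $\varepsilon\in(0,g_0)$ there are $r\in(0,\varepsilon)$, a neighbourhood $I$ of $t_0$ in $[0,T]$ and a constant $C$ such that the following hold for $t\in I$ and large $n$.
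\begin{itemize}
\item[(i)] $u_n(t,\beta_0-r)<0<u_n(t,\beta_0+r)$ and $|\beta(t)-\beta_0|\le r$. Also $|g_n(t,x)-g_0|\le\varepsilon$ for $|x-\beta_0|\le2r$.
\item[(ii)] Where $u_n>0$, one has $z_n\le(g_0+\varepsilon)/\lambda_n+Cu_n$. Where $u_n>0$ and $x\le\beta_0+2r$, one has $z_n\ge(g_0-\varepsilon)/\lambda_n$.
\item[(iii)] $p(t,x)\le C((\beta(t)-x)^+)^2$ for all $x$, and $p(t,x)\ge C^{-1}((\beta(t)-x)^+)^2$ for $x\ge\beta_0-r$.
\end{itemize}
\end{proposition}

\begin{proof}
We shrink $I$ finitely many times. Choose $r$ so that $|g(t_0,x)-g_0|<\varepsilon/2$ and $\bar w(t_0,x)>0$ for $|x-\beta_0|\le3r$. Also $\bar w(t_0,\beta_0-r)<\gamma_2$. These strict inequalities persist for $t\in I$, both for $(g,\bar w)$ and, when $n$ is large, for $(g_n,w_n)$. Lemma~\ref{barrier}(i), with $a=g_0-\varepsilon/2$ and a small enough margin, gives
\[
\partial_xu_n=z_n\ge\zeta_{a,c,0}(u_n)\quad\text{on }I\times[\beta_0-2r,\beta_0+2r].
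\]
This contains the lower bound in (ii).

For $u<0$ we have $D(\zeta^2)'=2c\zeta-2a\le-a$ as long as $\zeta\le a/(2c)$. Hence $\zeta(u)\ge2c_1\sqrt{|u|}$ on $[-\gamma_2,0]$, with $c_1>0$ independent of $n$. So $\sqrt{|u_n|}$ decreases in $x$ at rate at least $c_1$ on the part of the rectangle where $u_n<0$. Now $u_n(t,\beta_0)\to0$ as $t\to t_0$ and $n\to\infty$. Therefore $u_n(t,\beta_0+r/2)\ge0$ on $I$, and $u_n(t,\beta_0+r)>0$ because $z_n>0$. Letting $n\to\infty$ completes (i) and gives the lower bound in (iii).

By (i), Lemma~\ref{barrier}(ii) applies with $g_1=g_0-\varepsilon/2$, $g_2=g_0+\varepsilon/2$ and $a=g_0+3\varepsilon/4$. It gives the upper bound in (ii). For this profile $|(\zeta^2)'|\le C(1+\zeta^2)$ on $u<0$. By Gronwall's inequality, $z_n\le C(\lambda_n^{-1}+\sqrt{|u_n|})$ where $u_n<0$. In the limit $\sqrt p$ is Lipschitz in $x$, which gives the upper bound in (iii).
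\end{proof}

\subsection{Games (MFG-BD) and (MFG-FV)}

Two inequalities will be used repeatedly. First, (H3) gives, for all $\xi,\eta\in\U$,
\begin{equation}\label{minty}
J(\eta|\mu^\xi)-J(\xi|\mu^\xi)\le J(\eta|\mu^\eta)-J(\xi|\mu^\eta)\le\gap(\eta).
\end{equation}
Second, suppose that $\xi$ and $\eta$ are both $\delta$-optimal against $\mu\in\M_R$, either in $\U$ or in $\U_\theta$. Comparing them with their midpoint gives, for each $M$,
\begin{equation}\label{midpoint}
\E\int_0^T|X^\xi_t-X^\eta_t|^2\,\one_{\{|X^\xi_t|\le M,\,|X^\eta_t|\le M\}}\,dt\le C_{M,R}\,\delta .
\end{equation}

Existence for (MFG-BD) is known \cite{La,CGL}, and convergence results of the following kind go back to \cite{FH}. We include a proof of the form that we need.

\begin{proposition}\label{equil}
The games \emph{(MFG-BD)} and \emph{(MFG-FV)} have unique solutions $\xi^\theta$ and $\xi^*$. Their flows lie in a common $\M_R$, and $\int_0^Td_1(\mu^\theta_t,\mu^*_t)\,dt\to0$ as $\theta\to\infty$. Let $g,\bar w,\beta$ be attached to $\mu^*$. Then:
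\begin{itemize}
\item[(i)] For every sequence \eqref{seq} with $\mu=\mu^*$, the measures $\pi^\pm_n(dt)=\E[d\xi^{n\pm}_t]$ converge weakly on $[0,T]$ to $\pi^\pm(dt)=\E[d\xi^{*\pm}_t]$.
\item[(ii)] $X^*$ and $\xi^*$ satisfy \eqref{moments}. The process $Y^*_t=\bar w(t,X^*_t)$ is continuous, $Y^*_t+\int_0^tg(s,X^*_s)\,ds$ is a martingale, and $\E\sup_{t\le t'\le t+s}|Y^*_{t'}-Y^*_t|^4\le Cs^2$.
\item[(iii)] Almost surely, $d\xi^{*-}$ is carried by the closed set $\{t:Y^*_t=\gamma_2\}=\{t:X^*_t\ge\beta(t)\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\theta$. Consider the flows with $d_1(\mu_t,\mu_s)\le\theta|t-s|+\sigma|t-s|^{1/2}$ and with second moments at most a large constant $C_\theta$. They form a compact convex set, which the best response maps into itself. The map is continuous by \eqref{lip} and \eqref{midpoint}, so Schauder's theorem gives $\xi^\theta$. By \eqref{minty}, two solutions of either game are optimal against the same flow. They coincide by strict convexity and because $\gamma_1,\gamma_2>0$.

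Let $\mu^0$ be the uncontrolled flow. Taking $\xi=0$ and $\eta=\xi^\theta$ in \eqref{minty} gives $J(\xi^\theta|\mu^0)\le J(0|\mu^0)$. Since $f(\cdot,\mu^0_t)$ is bounded below uniformly in $t$, we get $\E|\xi^\theta|_T\le C$. Thus all $\mu^\theta$ lie in one $\M_R$, and $\epsilon_\theta\le C/\theta$ by Lemma~\ref{bounds}.

By \eqref{minty}, $\xi^{\theta'}$ is $(\epsilon_\theta+\epsilon_{\theta'})$-optimal in $\U$ against $\mu^\theta$. By \eqref{midpoint} and \eqref{moments}, the equilibrium states are Cauchy in $L^1(dt\otimes d\PP)$. Extend the controls by zero to negative times. Positive and negative variations are lower semicontinuous under $L^1$ convergence of paths. So, by Fatou's lemma, the limit is the state $X^*$ of a control $\xi^*\in\U$ satisfying \eqref{moments}. We take $\xi^*$ minimally decomposed and without a jump at $T$. By \eqref{lip},
\[
J(\xi^*|\mu^*)\le\liminf_{\theta\to\infty}J(\xi^\theta|\mu^\theta)=v(\mu^*),
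\]
so $\xi^*$ solves (MFG-FV).

For a sequence as in (i), $J(\xi^n|\mu^*)\to v(\mu^*)$, and hence $X^n\to X^*$ in $L^1(dt\otimes d\PP)$. By lower semicontinuity, weak limit points of $\pi_n^\pm$ dominate $\pi^\pm$. The expected control costs converge, so the domination is an equality. This proves (i).

By Doob's inequality, $Y^n$ converges uniformly in probability to $\E[\int_t^Tg(s,X^*_s)\,ds\,|\,\mathcal F_t]$. This limit equals $\bar w(t,X^*_t)$ for a.e.\ $t$, hence for all $t$ by right continuity. The moment bound passes to the limit from $Y^n$, whose coefficients are uniformly bounded. This proves (ii). Finally, take $\eta=\xi^*$ in \eqref{verif} and let $n\to\infty$:
\[
\E\int_{[0,T]}\big[(\gamma_1+Y^*)\,d\xi^{*+}+(\gamma_2-Y^*)\,d\xi^{*-}\big]\le0 .
\]
Both integrands are nonnegative, which proves (iii).
\end{proof}

From now on $g,\bar w,p,\beta$ refer to $\mu^*$. The flow $\mu^*$ is c\`adl\`ag in $d_1$, and $\mu^*_0$ is the law after a possible initial jump. Put $t^*=T-\gamma_2/\ell_+$.

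\begin{proposition}\label{nojump}
One has $\beta(t)<\infty$ for $t<t^*$, and $\beta(t)=\infty$ for $t>t^*$. Where $\beta$ is finite, $g(t,\beta(t))\ge0$. For each $t\in(0,T]$, almost surely $X^*_{t-}=X^*_t\le\beta(t)$. In particular, $\mu^*$ is continuous on $[0,T]$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $t<t'$ and $c,r>0$, and suppose that $g\ge c$ on $[t,t')\times[x,\infty)$. We claim that
\begin{equation}\label{contact}
\sup_{t\le s\le t'}p(s,x)\le\frac{cr^2}{4D}\quad\text{and}\quad p(t',x)\le\frac{c(t'-t)}2\qquad\Longrightarrow\qquad p(t,x+r)=0 .
\end{equation}
Start $B$ from $(t,x+r)$. Let $\tau$ be the first time at which $p(s,B_s)=0$, or $B_s=x$, or $s=t'$. The function $q(s,y)=\frac c{4D}(y-x-r)^2+\frac c2(s-t)$ dominates $p$ at $(\tau,B_\tau)$, since $p$ is nonincreasing in space. By \eqref{super},
\[
p(t,x+r)\le\E[q(\tau,B_\tau)-c(\tau-t)]=0 .
\]

\emph{Step 2.} By \eqref{far}, $p(s,x)\to0$ as $x\to\infty$, uniformly in $s\le t^*$. So \eqref{contact} with $t'=t^*$ shows that $\beta(t)<\infty$ for $t<t^*$. For $t>t^*$ we have $\bar w\le\ell_+(T-t)<\gamma_2$. Next, apply \eqref{sub} from $(t,\beta(t))$, up to the exit from a small neighbourhood. Since $\bar w\le\gamma_2$, it gives $\E\int_t^\tau g\,ds\ge0$. Right continuity of $g$ yields $g(t,\beta(t))\ge0$.

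\emph{Step 3.} Fix $t\in(0,T)$. We claim that
\begin{equation}\label{before}
x\ge\beta(t)\ \text{ and }\ g(t-,x)>0\qquad\Longrightarrow\qquad X^*_{t-}\le x\quad\text{a.s.}
\end{equation}
Let $r>0$. Since $p(t,x)=0$, \eqref{contact} shows that $p=0$ on $[t-\delta,t]\times[x+r,\infty)$ for some $\delta>0$. On the event $\{X^*_{t-}>x+r\}$ there is then an interval on which $Y^*=\gamma_2$ and $g(s,X^*_s)>0$. The continuous martingale $Y^*+\int g\,ds$ is strictly increasing on that interval, so the event is null.

\emph{Step 4.} Suppose that $X^*_t<X^*_{t-}$. Then $X^*_t\ge\beta(t)$ by Proposition~\ref{equil}(iii). By Step 2, and by \eqref{before} at rational points, almost surely $g(t,x)>0\ge g(t-,x)$ for $X^*_t<x<X^*_{t-}$. Together with the mirror image, this shows that
\[
Z=\int_{X^*_{t-}}^{X^*_t}\big(g(t,x)-g(t-,x)\big)\,dx
\]
is negative whenever $X^*$ jumps at $t$. However, by (H3),
\[
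\E Z=\int\big(f(x,\mu^*_t)-f(x,\mu^*_{t-})\big)(\mu^*_t-\mu^*_{t-})(dx)\ge0 .
\]
So there is almost surely no jump at $t$. Now $g(t-,x)=g(t,x)>0$ for $x>\beta(t)$, and \eqref{before} gives $X^*_t\le\beta(t)$. At $T$ there is no jump by construction, and $\beta(T)=\infty$.
\end{proof}

Under (I) there is no jump at time zero either. Indeed, a downward jump would give $\beta(0)\le X^*_0<\xin$, which contradicts (I). Let
\[
\mathcal O=[0,T]\ \text{ if (I) holds},\qquad\mathcal O=(0,T]\ \text{ otherwise}.
\]

\begin{proposition}\label{nondeg}
If $t_0\in\mathcal O$ and $\beta(t_0)<\infty$, then $g(t_0,\beta(t_0))>0$. The map $\beta:\mathcal O\to(-\infty,\infty]$ is continuous, and on $\mathcal O$ the control $\xi^{*-}$ increases only when $X^*_t=\beta(t)$.
\end{proposition}

\begin{proof}
Fix $t_0\in\mathcal O$ with $t_0<T$, and let $\beta_0=\beta(t_0)$. For small $s>0$ put
\[
A^\pm_s=\xi^{*\pm}_{t_0+s}-\xi^{*\pm}_{t_0},\qquad S_s=\sigma\sup_{t_0\le t\le t_0+s}|W_t-W_{t_0}|,\qquad G_s=\{A^+_s>0,\ A^-_s>0\}.
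\]
On $G_s$ the process $Y^*$ visits both $\gamma_2$ and $-\gamma_1$ during $[t_0,t_0+s]$. Proposition~\ref{equil}(ii) gives $\PP(G_s)\le Cs^2$, so
\begin{equation}\label{both}
\E\big[|\xi^*|_T\one_{G_s}\big]=O(s).
\end{equation}
Off $G_s$, apply Proposition~\ref{equil}(iii) at the last point of increase of $\xi^{*-}$ in $[t_0,t_0+s]$. This gives
\begin{equation}\label{push}
A^-_s\le\Big(X^*_{t_0}+S_s-\inf_{[t_0,t_0+s]}\beta\Big)^+ .
\end{equation}

\emph{Step 1. If $\beta_0=\infty$ or $g(t_0,\beta_0)>0$, then $\E A^-_s=o(\sqrt s)$.}
If $\beta_0=\infty$, then $t_0\ge t^*$ and $A^-_s=0$. Otherwise Proposition~\ref{local} applies with $\mu^n=\mu^*$. Take $t<t'$ near $t_0$, start $B$ from $(t,\beta(t'))$, and stop at $t'$ or when $p$ vanishes. By \eqref{super} and Proposition~\ref{local}(iii),
\[
C^{-1}\big((\beta(t)-\beta(t'))^+\big)^2\le p(t,\beta(t'))\le\E\,p(t',B_{t'})+L(t'-t)\le C(t'-t).
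\]
Thus $\beta(t')\ge\beta(t)-C\sqrt{t'-t}$.

Next, $X^*_{t_0}<\beta_0$ almost surely. For $t_0=0$ this is (I). For $t_0>0$, consider the event $\{X^*_{t_0}=\beta_0\}$. On it $Y^*$ is near $\gamma_2$ just before $t_0$, so no upward control is used at those times. For all small rational $s$,
\[
\beta_0\le X^*_{t_0-s}+\sigma(W_{t_0}-W_{t_0-s})\le\beta_0+C\sqrt s+\sigma(W_{t_0}-W_{t_0-s}).
\]
By the law of the iterated logarithm, the event is null. Now \eqref{both} and \eqref{push} give
\[
\E A^-_s\le O(s)+\E\big(S_s+C\sqrt s-(\beta_0-X^*_{t_0})\big)^+=o(\sqrt s),
\]
by independence, Brownian scaling and dominated convergence.

\emph{Step 2.} Suppose, for a contradiction, that $\beta_0<\infty$ and $g(t_0,\beta_0)=0$. We show that
\[
\omega(s):=\sup_{t_0\le t\le t_0+s}g(t,\beta_0)=o(\sqrt s).
\]
We know that $0\le\omega(s)\to0$. Since $g(t_0,x)<0$ for $x<\beta_0$, the mirror image of Step 1 applies to the lower boundary. Hence $\E A^+_s=o(\sqrt s)$. Since $g(t,\beta(t))\ge0$ and $g_x$ is locally bounded away from zero, $\beta\ge\beta_0-C\omega(s)$ on $[t_0,t_0+s]$.

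Let $\phi(y)=\partial_xf_0(\beta_0,y)$, so that $g(t,\beta_0)=\E\phi(X^*_t)$. Applying (H3) to two nearby Dirac masses gives $\phi'(\beta_0)\ge0$. For $t\in[t_0,t_0+s]$ put $\tilde X_t=X^*_{t_0}+\sigma(W_t-W_{t_0})$. Then $\E\phi(\tilde X_t)=g(t_0,\beta_0)+O(s)=O(s)$. We bound $\phi(X^*_t)-\phi(\tilde X_t)$ in three cases.
\begin{itemize}
\item On $G_s$ it is at most $L|\xi^*|_T$.
\item If $A^-_s=0$, it is at most $LA^+_s$.
\item If $A^+_s=0<A^-_s$, put $V_s=S_s+C\omega(s)$. By \eqref{push}, $A^-_s\le V_s$ and $\beta_0-V_s\le X^*_{t_0}\le\beta_0$. So $X^*_t\le\tilde X_t$, and both lie within $3V_s$ of $\beta_0$, where $\phi'\ge-3LV_s$. The difference is at most $3LV_s^2$.
\end{itemize}
Taking expectations gives $\omega(s)\le o(\sqrt s)+C\omega(s)^2$, and hence $\omega(s)=o(\sqrt s)$.

\emph{Step 3.} Start $B$ from $(t_0,\beta_0)$. Let $\tau=t_0+2s$ if $B_{t_0+s}<\beta_0$, and $\tau=t_0+s$ otherwise. For $t_0\le t\le t_0+2s$,
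\[
g(t,x)\le\omega(2s)+g_x(t,\beta_0)(x-\beta_0)+\tfrac L2(x-\beta_0)^2 .
\]
Since $g_x$ is continuous, this gives
\[
\E\int_{t_0}^\tau g(t,B_t)\,dt\le-\frac{\sigma g_x(t_0,\beta_0)}{\sqrt{2\pi}}\,s^{3/2}+o(s^{3/2}).
\]
On the other hand, $\bar w>-\gamma_1$ on a fixed neighbourhood of $(t_0,\beta_0)$, which $B$ leaves before $\tau$ with probability $O(s)$. So \eqref{sub} and $\bar w\le\gamma_2=\bar w(t_0,\beta_0)$ show that the same expectation is at least $-O(s^2)$. This contradiction proves the first assertion.

Proposition~\ref{local}(i) now shows that $\beta$ is continuous where it is finite. Where it is infinite, it is continuous by lower semicontinuity. By right continuity of $X^*$, the bound $X^*_t\le\beta(t)$ holds for all $t\in\mathcal O$ simultaneously. The last assertion follows from Proposition~\ref{equil}(iii).
\end{proof}

\subsection{Proof of the Main Theorem}

It remains to compute the shadow price $\Gamma$.

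\begin{lemma}\label{layer}
Let $\lambda_n\to\infty$, and let $\mu^n\in\M_R$ satisfy $\sup_td_1(\mu^n_t,\mu^*_t)\to0$. Then
\[
\liminf_{n\to\infty}\lambda_n^3\,\Gamma(\lambda_n|\mu^n)\ge2K .
\]
If \emph{(I)} holds, then $\lambda_n^3\,\Gamma(\lambda_n|\mu^n)\to2K$.
\end{lemma}

\begin{proof}
Write $U_t=(Y^n_t-\gamma_2)^+$ and $\Lambda_n(dt)=\lambda_n^3\,\E[U_t]\,dt$. Note that $\pi_n^-(dt)=\lambda_n\PP(U_t>0)\,dt$, and that $\pi^-$ does not charge $\{\beta=\infty\}$. We shall prove that
\begin{equation}\label{vague}
\Lambda_n(dt)\to D\,g(t,\beta(t))\,\pi^-(dt)\qquad\text{vaguely on }\mathcal O .
\end{equation}
By Proposition~\ref{nondeg}, the limit has total mass $D\,\E\int_{(0,T]}|g(t,X^*_t)|\,d\xi^{*-}_t$. Adding the mirror image gives $2K$. Total mass is lower semicontinuous under vague convergence, and it is continuous when $\mathcal O$ is compact. So \eqref{vague} implies the lemma.

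\emph{Step 1. An identity.} Let $\chi\ge0$ be a $C^1$ function with compact support in $\mathcal O$. We have $U=0$ in a fixed neighbourhood of $T$. Under (I) we also have $U_0=0$ for large $n$. It\^o's formula for $\chi U^2$ gives
\begin{equation}\label{ito}
\E\int_0^T\chi\,g_nU\,dt=D\,\E\int_0^T\chi\,z_n^2\one_{\{U>0\}}\,dt+\frac12\,\E\int_0^T\chi'U^2\,dt,
\end{equation}
where $g_n$ and $z_n$ are evaluated at $(t,X^n_t)$.

\emph{Step 2. The order of magnitude.} Let $t_0\in\mathcal O$ with $t_0<T$. By Proposition~\ref{nondeg} there is $x<\beta(t_0)$ with $g(t_0,x)>0$. For $t$ near $t_0$ and large $n$ we have $u_n(t,x)<0$, and hence $g_n\ge g(t_0,x)/2$ on $\{u_n>0\}$. Lemma~\ref{barrier}(ii) with $g_2=L$ gives $z_n\le C(\lambda_n^{-1}+u_n)$ there. For $\chi$ supported near $t_0$, \eqref{ito} yields
\begin{equation}\label{rough}
\int\chi\,d\Lambda_n\le C\int\chi\,d\pi^-_n+C_\chi\lambda_n^3\,\E\int_{\operatorname{supp}\chi}U^2\,dt .
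\end{equation}
The right side is bounded, by \eqref{crude}. Thus $\Lambda_n$ is bounded on each compact $S\subset\mathcal O$. Using \eqref{crude} again,
\begin{equation}\label{square}
\E\int_SU^2\,dt\le\Big(\E\int_SU\,dt\Big)^{1/2}\Big(\E\int_SU^3\,dt\Big)^{1/2}=O(\lambda_n^{-7/2}).
\end{equation}
So the last term of \eqref{rough} tends to zero. Every vague limit point $\Lambda$ of $\Lambda_n$ is therefore absolutely continuous with respect to $\pi^-$.

\emph{Step 3. The constant.} Let $t_0\in\mathcal O$ with $\beta_0=\beta(t_0)<\infty$. Take $g_0,\varepsilon,r,I$ as in Proposition~\ref{local}, with $I$ an interval that is open in $\mathcal O$. Let $\chi$ have compact support in $I$. The upper bound on $z_n$, together with \eqref{ito} and \eqref{square}, gives
\[
(g_0-\varepsilon)\int\chi\,d\Lambda\le D(g_0+\varepsilon)^2\int\chi\,d\pi^- .
\]

For the reverse bound, we check that $\PP(X^n_t>\beta_0+2r)$ is exponentially small in $\lambda_n$, uniformly for $t\in\operatorname{supp}\chi$. During $I$ the drift equals $-\lambda_n$ above $\beta_0+r$. If $X^n$ has visited $\beta_0+r$ during $I$ before time $t$, the event forces
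\[
\sup_{s\le t}\{\sigma(W_t-W_s)-\lambda_n(t-s)\}\ge r,
\]
which has probability at most $e^{-\lambda_nr/D}$. Otherwise $X^n$ has stayed above $\beta_0+r$ since the left end of $I$. If $0\in I$ this is impossible, since $U_0=0$. If $0\notin I$, the drift has acted for a time bounded away from zero. By \eqref{moments} this forces $\sup|W|\ge\lambda_n/C$ for large $n$, which again has exponentially small probability.

Since $U$, $g_n$ and $z_n$ are bounded, this event may be discarded in \eqref{ito}. The lower bound on $z_n$ then gives
\[
(g_0+\varepsilon)\int\chi\,d\Lambda\ge D(g_0-\varepsilon)^2\int\chi\,d\pi^- .
\]
On $I$ we have $|g(t,\beta(t))-g_0|\le\varepsilon$. Cover $\{\beta<\infty\}\cap\mathcal O$ by countably many such intervals, with $\varepsilon/g_0$ as small as we please. It follows that $d\Lambda/d\pi^-=Dg(t,\beta(t))$ for $\pi^-$-a.e.\ $t$. This proves \eqref{vague}.
\end{proof}

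\begin{proof}[Proof of Main Theorem a)]
Put $\delta_\theta=v_\theta(\mu^*)-v(\mu^*)$. By \eqref{minty} with $\xi=\xi^*$, every $\eta\in\U_\theta$ has $\gap(\eta)\ge\delta_\theta$. By \eqref{envelope} and Lemma~\ref{layer} with $\mu^n=\mu^*$,
\begin{equation}\label{delta}
\delta_\theta=\int_\theta^\infty\Gamma(\lambda|\mu^*)\,d\lambda\ge\frac{K-o(1)}{\theta^2}.
\end{equation}

Suppose that $T\ell_+>\gamma_2$, and take $t\in(0,t^*)$. Then $X^*_t\le\beta(t)<\infty$ almost surely, whereas $X^*_0+\sigma W_t>\beta(t)$ with positive probability. So $\pi^-((0,t])>0$, and $K>0$ by Proposition~\ref{nondeg}. The case $T|\ell_-|>\gamma_1$ is the mirror image. In the remaining case, a unit of control saves at most its price in running cost, so the zero control is optimal against every flow.
\end{proof}

\begin{proof}[Proof of Main Theorem b)]
Under (I), the measures $\pi^\pm$ have no atoms in $[0,T]$. By Proposition~\ref{equil}(i), the functions $t\mapsto\E|\xi^\theta|_t$ therefore converge uniformly to a continuous limit. For $s<t$,
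\[
d_1(\mu^\theta_t,\mu^\theta_s)\le\sigma\sqrt{t-s}+\E|\xi^\theta|_t-\E|\xi^\theta|_s .
\]
So the convergence of $\mu^\theta$ to $\mu^*$ is uniform in time. Apply Lemma~\ref{layer} with $\mu^n=\mu^{\theta_n}$, for arbitrary sequences $\lambda_n\ge\theta_n\to\infty$. It gives
\[
\sup_{\lambda\ge\theta}\big|\lambda^3\,\Gamma(\lambda|\mu^\theta)-2K\big|\to0\qquad\text{as }\theta\to\infty .
\]
By \eqref{envelope}, $\epsilon_\theta=\int_\theta^\infty\Gamma(\lambda|\mu^\theta)\,d\lambda=(K+o(1))/\theta^2$.
\end{proof}

\begin{proof}[Proof of Main Theorem c)]
Given a decentralized profile of velocity $\theta$, put
\[
\bar\mu=\frac1N\sum_j\mu^{\xi^j},\qquad e=\frac1N\sum_iJ(\xi^i|\mu^*)-v(\mu^*)\ge\delta_\theta .
\]
Since $f(\cdot,\mu^*_t)$ is bounded below, $\frac1N\sum_i\E|\xi^i|_T\le C(1+e)$. If player $i$ uses a control $\eta$ adapted to her own data, then by independence her cost is
\[
J(\eta|\bar\mu)+\frac1N\,\E\int_0^T\big[f_0(X^\eta_t,X^\eta_t)-f(X^\eta_t,\mu^{\xi^i}_t)\big]\,dt .
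\]
The second term is at most $C(1+\E|\eta|_T+\E|\xi^i|_T)/N$ in absolute value. Let each player in turn switch to her copy of $\xi^*$, and average the savings. Using (H3) for $\bar\mu_t$ and $\mu^*_t$,
\[
\gap_N\ge\frac1N\sum_iJ(\xi^i|\bar\mu)-J(\xi^*|\bar\mu)-\frac{C(1+e)}N\ge e-\frac{C(1+e)}N .
\]
For large $N$ the right side is increasing in $e$, and $\delta_\theta\le C$. Hence $\gap_N\ge\delta_\theta-C/N$, and \eqref{delta} gives the lower bound.

Now let every player use $\xi^\theta$. Let $\nu_t$ be the empirical measure of the $N$ states, and let $F_t$ be the distribution function of $\mu^\theta_t$. By \eqref{moments}, uniformly in $\theta$,
\[
\E\,d_1(\nu_t,\mu^\theta_t)\le N^{-1/2}\int\sqrt{F_t(1-F_t)}\,dx\le CN^{-1/2}.
\]
A deviation $\eta$ by one player moves only one atom of $\nu_t$. Her cost therefore differs from $J(\eta|\mu^\theta)$ by at most $CN^{-1/2}+C\,\E|\eta|_T/N$. Put $e'=J(\eta|\mu^\theta)-v(\mu^\theta)$. Then $e'\ge0$, by the observation after Proposition~\ref{bd}, and $\E|\eta|_T\le C(1+e')$. For large $N$ her cost is thus at least $v(\mu^\theta)-CN^{-1/2}$. Without deviating she pays at most $v_\theta(\mu^\theta)+CN^{-1/2}$. So $\gap_N\le\epsilon_\theta+CN^{-1/2}$, and part b) applies.
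\end{proof}

\section{Conclusion and discussion}

For games without drift that satisfy (H1)--(H3), the velocity error in the approximation of \cite{CGL} cannot be reduced below $(K-o(1))/\theta^2$ by any choice of decentralized strategies. Under (I), the solution of (MFG-BD) reaches this level. We close with the role of the assumptions.

{\bf The initial state.}
Part b) needs some condition at time zero. Suppose that $\xi^*$ jumps at time zero with positive probability. Then there is $c>0$ such that, on a fixed event of positive probability, every state with velocity $\theta\ge1$ stays bounded and at distance at least $c$ from $X^*$ until time $c/\theta$. By \eqref{minty} and \eqref{midpoint}, its gap is at least a constant times $1/\theta$.

For a deterministic initial state $x$, this case and (I) cover all but at most two values of $x$. Indeed, suppose that the equilibrium from $x$ has no initial jump and that $\partial_xv(0,x|\mu^*)=\gamma_2$. From any $x'>x$ it is then optimal against $\mu^*$ to jump to $x$ and continue with $\xi^*$. This control is the equilibrium from $x'$, and it has an initial jump. So there is at most one such $x$, and likewise at most one for the lower boundary. For these borderline initial states we prove the lower bound $K/\theta^2$ but not a matching upper bound.

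{\bf Coercivity.}
Without coercivity the gap need not vanish, even when the values are finite. Let $s(x)=1+\log(1+e^x)$ and $\gamma_1=T$, and take
\[
f_0(x,y)=-x+\log(1+e^{-x})+\frac{s(y)}{s(x)+s(y)} .
\]
Then (H1) holds, and $\partial_{xx}f_0\ge\frac34s''>0$. The last term is the losing probability in a Tullock contest. It equals $1/2$ plus an antisymmetric kernel, so (H3) holds with equality. The term $-x$ and the control costs together contribute
\[
-T\,\E\xin+\E\int_{[0,T]} t\,d\xi^+_t+\E\int_{[0,T]}(\gamma_2+T-t)\,d\xi^-_t
\]
to $J$. Large upward jumps at time zero show that $v(\mu)=-T\,\E\xin$ for every flow. On the other hand, $J(\xi|\mu^\xi)\ge-T\,\E\xin+T/2$ for every control. So $\gap(\xi)\ge T/2$ for all $\xi$. In particular, convexity, Lipschitz continuity and monotonicity of the cost, as assumed in \cite{CGL}, are not enough to give $\epsilon_\theta\to0$.

{\bf Other models.}
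Table 1 of \cite{AHS} concerns a discounted single-agent problem on a half-line, which the Main Theorem does not cover. It shows losses of $0.77$, $0.13$, $0.04$ and $0.01$ for the velocity bounds $2$, $5$, $10$ and $20$. The formal analogue of \eqref{K} for that problem is $\frac14(2-0.1)\,\E\int_0^\infty e^{-t/10}\,d\xi^{*-}_t\approx3.23$. It predicts $0.81$, $0.13$, $0.03$ and $0.01$, which suggests that the formula extends beyond our setting.

We have not treated interaction through the drift, or profiles in which the players react to one another's states. We also make no claim that the powers of $N$ in part c) are optimal.

\end{document}
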